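# Causal inference with limited resources and repeated doses: exponential worst-case sample sizes under bounded weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportionally-representative interventions rescale treatment probabilities so that utilization matches supply at each of $K$ decision times. They were developed for patients who receive at most one dose. We ask how far that restriction can be relaxed. We assume $n$ independent patients, known propensity scores, attainable constraints, and weights bounded by a constant over the rescalings considered. With a single dose, an inverse probability weighted estimator then has mean squared error $O(K^5/n)$. With up to two doses, and supply expanded by a fixed percentage of at most 50%, the minimax mean squared error has exact order $\min\{1,\rho^{2K}/n\}$, where $\rho=1.7548\ldots$ solves $\rho^3=2\rho^2-\rho+1$. With unlimited doses, $\rho=2$. The weighted estimator attains both rates. The lower bounds concern even the sign of the effect, and they hold for any prioritization rule that satisfies positivity and uses the supply exactly. We also give an exponential lower bound, with a smaller base, for abolishing an inferior treatment when two doses are allowed.

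## 1. Introduction

In a sequentially randomized trial, the risk under a regime specified in advance can be estimated by a weighted mean. If the cumulative weights are at most $C$, the mean squared error is at most $C/n$, however long the follow-up. Investigators therefore inspect the weights to judge whether a regime can be evaluated. However, a regime that respects a limited supply is not specified in advance. A patient's chance of treatment depends on how many others are waiting, and that number must be learned from the data.

Sarvet et al. [1, 2] introduced proportionally-representative interventions for such settings. They identified the risk under these interventions, gave inverse probability weighted (IPW) estimators, and studied policies that abolish or expand the use of increased-risk livers. Their patients receive at most one dose. Many scarce treatments are given more than once: a graft can fail, and a patient who is denied one unit of blood may later need two. The definition of the intervention, the g-formula and the estimator all carry over to repeated doses.

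We show that the statistical guarantees do not carry over. With known propensity scores, bounded weights and attainable constraints, a sample size polynomial in $K$ suffices for one dose. For two doses, the worst-case sample size is exponential in $K$. We determine the minimax rate up to constants for fixed supply expansions, including the 25% and 50% expansions considered in [1]. We also locate a threshold between polynomial and exponential behavior. For sufficiently small expansions, an arbitrarily small probability of retransplantation can cross it.

Other work on limited resources gives efficient estimators for a single decision [3, 4] and treats competition within a cluster [5]. Incremental interventions [6] have been studied over many time points [7], with an increment that is chosen by the investigator. Exponential lower bounds for evaluating a fixed policy are known [8, 9], but they cannot occur with known, bounded cumulative weights.

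The closest idea to ours is the cascade identity of Bengtsson and Engström [10], which expresses the marginal value of capacity through a linear system of displacements. Lemma 1 is a longitudinal, finite-difference version of that system. Our contribution is to find its exact worst-case growth and to turn that growth into matching finite-sample bounds. The example of Section 6.2 borrows a mechanism known to cause bistability in telephone networks, where a blocked call is rerouted over two links [11].

## 2. Data Structure

We observe $n$ independent copies of $(L_1,B_1,\dots,L_K,B_K,Y)$ from a law $P$, and write $\mathbb P_n$ for the sample mean. Here $L_k$ is a discrete covariate vector that includes vital status, $B_k$ indicates a dose at decision $k$, and $Y$ indicates death by the end of follow-up. There is no censoring.

Let $X_k=(\overline L_k,\overline B_{k-1})$ be the history. Let $R_k=R_k(X_k)$ indicate eligibility, and let $p_k=P(B_k=1\mid X_k)$, with $p_k=0$ when $R_k=0$. The functions $R_k$ and $p_k$ are known.

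The two treatment types in an interval of [1] are two consecutive decisions in this notation. In [1], a patient is eligible exactly when alive and untreated. We allow any eligibility rule, for one dose as well as for several.

## 3. Proportionally-representative interventions with repeated doses

For $t\in[0,2]$, define

$$
\tau(t;p,R)=\begin{cases}tp,& t\le 1,\\ p+(t-1)(R-p),& t\ge 1,\end{cases}
\qquad \pi_k(t)=\tau(t;p_k,R_k).
$$

In words, $t<1$ scales down the probability of treatment, and $t>1$ scales down an eligible patient's probability of going untreated. These are the two branches of the intervention in Appendix A of [1], with $\alpha_k=t$ and $\alpha_k=2-t$, respectively.

For $\theta=(\theta_1,\dots,\theta_K)$, let $Q_\theta$ be the g-formula law [12] obtained from $P$ by replacing each $p_k$ with $\pi_k(\theta_k)$. Write

$$U_k(\theta)=Q_\theta(B_k=1),\qquad F(\theta)=Q_\theta(Y=1).$$

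Given supply factors $q_k\in[0,2]$, the proportionally-representative intervention uses a vector $\theta^*$ that solves

$$
U_k(\theta^*)=q_kP(B_k=1),\qquad k=1,\dots,K. \tag{1}
$$

The estimand is $\psi(P)=F(\theta^*)$. We call $\psi(P)-P(Y=1)$ the *policy effect*.

## 4. Identification and model conditions

Under the exchangeability, consistency and positivity conditions of [1], $\psi(P)$ is the risk under the intervention. All our examples are sequentially randomized trials, so exchangeability and consistency hold in them. Fix $C\ge2$ and a known range $I\in\{[0,1],[1,2],[0,2]\}$.

### 4.1 Positivity and bounded weights

**Condition 1.** Almost surely, $\pi_k(t)=p_k$ for all $t\in I$ whenever $p_k\in\{0,1\}$, and for all $\theta\in I^K$ and all $k$,

$$
W_k(\theta)=\prod_{j\le k}\frac{\pi_j(\theta_j)^{B_j}\{1-\pi_j(\theta_j)\}^{1-B_j}}{p_j^{B_j}(1-p_j)^{1-B_j}}\le C .
$$

Thus $\mathbb P_n[W_K(\theta)Y]$ estimates $F(\theta)$ with mean squared error at most $C/n$, for each fixed $\theta\in I^K$.

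### 4.2 Attainable constraints

**Condition 2.** Equation (1) has a solution in $I^K$.

By Lemma 1, all such solutions give the same $\psi(P)$. Let $\mathcal M_m$ be the set of laws that satisfy Conditions 1 and 2 and give each patient at most $m$ doses. In $\mathcal M_\infty$ the number of doses is unrestricted.

### 4.3 Later demand

Call a history $x$ *randomized* if $P(X_k=x)>0$ and $0<p_k(x)<1$. Let $\mathbb E_\theta[\,\cdot\mid x,b]$ denote the expectation when the g-formula is run forward from $X_k=x$ and $B_k=b$.

**Condition 3.** For every $\theta\in I^K$, every $k$ and every randomized history $x$ at $k$,

$$\mathbb E_\theta\Big[\sum_{j>k}B_j\,\Big|\,x,b\Big]\le\mu_b,\qquad b=0,1.$$

In words, a patient who is passed over goes on to use at most $\mu_0$ doses on average, and a patient who is treated uses at most $\mu_1$ more. Let $\mathcal M(\mu_0,\mu_1)$ be the set of laws satisfying Conditions 1–3. Then $\mathcal M_1\subset\mathcal M(1,0)$ and $\mathcal M_2\subset\mathcal M(2,1)$.

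We consider three models with repeated doses. Each has a growth rate $\rho>1$ and a constant $\omega\in(0,1)$.

| Case | Model | $\rho$ | $\omega$ |
|---|---|---|---|
| (a) | $\mathcal M(\mu_0,\mu_1)$ with $\mu_0,\mu_1\le1<\mu_0+\mu_1$ | $\big(\mu_1+\sqrt{\mu_1^2+4\mu_0}\big)/2$ | $\mu_1/\rho$ |
| (b) | $\mathcal M_2$ | the real root of $\rho^3=2\rho^2-\rho+1$ | $1/\rho=0.5698\ldots$ |
| (c) | $\mathcal M_\infty$ | $2$ | $2/3$ |

Constants that "depend on the case" may depend on $\mu_0$ and $\mu_1$ in case (a).

## 5. Inverse Probability Weighted Estimation

Let $W_0=1$ and

$$\hat U_k(\theta)=\mathbb P_n\big[W_{k-1}(\theta)\,\tau(\theta_k;B_k,R_k)\big].$$

Since $\tau$ is affine in its second argument, $\hat U_k(\theta)$ is unbiased for $U_k(\theta)$. It depends only on $\theta_1,\dots,\theta_k$, and it is continuous and nondecreasing in $\theta_k$. The estimator has two steps.

1. For $k=1,\dots,K$, let $\hat\theta_k$ be the smallest $t\in I$ with $\hat U_k(\hat\theta_1,\dots,\hat\theta_{k-1},t)\ge q_k\mathbb P_nB_k$. If there is none, let $\hat\theta_k=\max I$.
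2. Report $\hat\psi=\min\{1,\mathbb P_n[W_K(\hat\theta)Y]\}$.

Step 1 is the recursion of [1], restricted to $I$ and run with the true propensity scores. Step 2 uses a weighted mean in place of their marginal structural model.

**Theorem 1.** *Let $q_1,\dots,q_K\in[0,2]$.*

*(i) If $\mu_0+\mu_1\le1$, then $\mathbb E(\hat\psi-\psi)^2\le36C^2K^5/n$ on $\mathcal M(\mu_0,\mu_1)$. In particular, this holds on $\mathcal M_1$.*

*(ii) In cases (a)–(c), $\mathbb E(\hat\psi-\psi)^2\le\min\{1,c_1C^2\rho^{2K}/n\}$ throughout the model, where $c_1$ depends only on the case.*

The proof is in Appendices A and B. We do not claim that the exponent in (i) is optimal.

## 6. Lower Bounds

### 6.1 Expanding the supply

Part (ii) of Theorem 1 cannot be improved in its dependence on $K$ and $n$, by any estimator.

**Theorem 2.** *Consider case (a), (b) or (c), and let $q_k=q\in(1,1+\omega)$ for all $k$. There is $c_2>0$, depending only on the case and $q$, with the following property. For all $K\ge2$ and $n\ge1$, the model with $C=2$ and $I=[1,2]$ contains two laws such that:*

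*(i) they have the same eligibility rules, propensity scores, utilizations $P(B_k=1)$ and observed risk $P(Y=1)$;*

*(ii) their samples of size $n$ are within total variation distance $1/2$;*

*(iii) their policy effects are $\delta$ and $-\delta$, where $\delta\ge c_2\min\{1,\rho^K/\sqrt n\}$;*

*(iv) under each law, every history-dependent regime that satisfies positivity and has the utilizations in (1) has the same g-formula law as the proportionally-representative intervention.*

*In case (a), both laws give each patient at most two doses.*

The proof is in Appendix C. For case (b), the idea is as follows. A new group of patients is randomized at each time $k$. Those who are treated need a second dose at $k+1$. Those who are passed over need doses at $k+2$ and $k+4$. These later needs have priority. If $z_k$ is the additional mass treated in group $k$, then the constraint at $k$ fixes

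$$z_k+z_{k-1}-z_{k-2}-z_{k-4}.$$

A small error at the start therefore alternates in sign and grows like $\rho^k$. Each patient is randomized at most once, so the weights never exceed 2.

Let $\mathcal R_{n,K}$ be the minimax mean squared error for $\psi$ over a model, where estimators may use $I$ and the functions $R_k$ and $p_k$.

**Corollary 1.** *In cases (a)–(c), with $C\ge2$ and $q_k=q\in(1,1+\omega)$ fixed,*

$$\mathcal R_{n,K}\asymp\min\{1,\rho^{2K}/n\}$$

*uniformly over $K\ge2$ and $n\ge1$. Uniformly consistent estimation is possible if and only if $\rho^{2K}=o(n)$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound we use Le Cam's two-point argument [13]. By Theorem 2(ii), any guess of the sign of the effect is wrong with probability at least $1/4$ under one of the two laws. The two values of $\psi$ are $2\delta$ apart, so $\mathcal R_{n,K}\ge\delta^2/4$. ∎

In words, with two doses the required sample size grows like $(3.07\ldots)^K$. By (i), knowing the supply exactly does not help. By (iv), neither does a different prioritization mechanism.

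The single-dose model lies on the boundary $\mu_0+\mu_1=1$. With $\mu_0=1$, any $\mu_1>0$ gives an exponential rate for fixed expansions with $q<1+\mu_1/\rho$.

### 6.2 Abolishing the inferior treatment

In Theorem 2, some eligible patients are treated with certainty, which the positivity condition of [1] allows. The next example has no such patients. It concerns the restrictive policy $g_1$ of [1]. The inferior treatment is offered at decision 1 and the superior treatment afterwards, so $g_1$ has $q_1=0$ and $q_k=1$ for $k\ge2$.

**Theorem 3.** *For this policy and integers $7\le J\le K-2$, there are laws $P_0,P_1\in\mathcal M_2$, with $I=[0,1]$ and $C=10^3$, such that:*

*(i) they have the same eligibility rules, utilizations and observed risk;*

*(ii) every eligible patient has propensity $0.9$, and at most $8.1\%$ of patients receive two doses;*

*(iii) their samples of size $n$ are within total variation distance $1.08\,n\,(1.3)^{-J}/K$;*

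*(iv) the policy effect is $0$ under $P_0$ and at least $0.18\,(K-J-1)/K$ under $P_1$.*

The proof is in Appendix D. Since all eligible patients have the same propensity, rescaling the odds as in [6] to meet the constraints gives the same regime.

For illustration, take $n=93{,}812$ and $K=120$, the dimensions of the liver study in [1], and take $J=44$. The two samples are within total variation distance $0.01$. Yet the policy has no effect under one law and raises mortality by more than 11 percentage points under the other. This is a constructed example, and it does not bear on the single-dose estimates reported in [1].

## 7. Conclusion

Under our conditions, limiting each patient to one dose keeps the cost of imposing $K$ resource constraints polynomial. A second dose makes the worst-case cost exponential, and the size of the weights gives no warning. For the expansions studied here, IPW already has the optimal rate, so outcome modelling cannot improve the worst-case order without further assumptions.

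The difficulty lies in finding the regime that matches the supply exactly. For any number of doses, Appendix B shows that $\hat\psi$ estimates $F(\hat\theta)$, the risk under the fitted regime, with mean squared error at most $2C^2K/n$. That risk may be a more practical target when treatment is repeated, although the fitted regime need not satisfy (1).

We have not determined the exact rate for $\mathcal M_m$ with $3\le m<\infty$. For the expansions in case (b), it lies between the rates in cases (b) and (c). We also do not claim that the base in Theorem 3 is optimal.

## Appendix A: Propagation of errors in utilization

**Lemma 1.** *Assume Condition 1, and let $\theta,\theta'\in I^K$. There are numbers $u_k\in\mathbb R$, $\Delta_k\in[-1,1]$ and $A_{jk},D_{jk}\in[0,1]$ for $j<k$ such that, with $M_{jk}=A_{jk}-D_{jk}$,*

$$
U_k(\theta')-U_k(\theta)=u_k-\sum_{j<k}M_{jk}u_j,\qquad F(\theta')-F(\theta)=\sum_k\Delta_ku_k. \tag{2}
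$$

*Moreover, $u_k\ge0$ if $\theta'_k\ge\theta_k$, and $u_k\le0$ if $\theta_k'\le\theta_k$. Under Condition 3,*

$$\sum_{k>j}A_{jk}\le\mu_0,\qquad\sum_{k>j}D_{jk}\le\mu_1. \tag{3}$$

*Proof.* Let $\theta^{(j)}=(\theta'_1,\dots,\theta'_j,\theta_{j+1},\dots,\theta_K)$. Put $f_j=\pi_j(\theta'_j)-\pi_j(\theta_j)$ and $u_j=\mathbb E_{\theta'}f_j$. The function $f_j$ has the sign of $\theta_j'-\theta_j$ wherever it is nonzero. By Condition 1, it vanishes almost surely outside the randomized histories. For bounded $Z$, the g-formula gives

$$
\mathbb E_{\theta^{(j)}}Z-\mathbb E_{\theta^{(j-1)}}Z=\mathbb E_{\theta'}\Big[f_j\big\{\mathbb E_\theta[Z\mid X_j,1]-\mathbb E_\theta[Z\mid X_j,0]\big\}\Big].
$$

If $u_j=0$, the right side is zero, and we set $\Delta_j=A_{jk}=D_{jk}=0$. Otherwise, $\nu_j(x)=f_j(x)Q_{\theta'}(X_j=x)/u_j$ is a probability distribution on randomized histories. Let $A_{jk}$, $D_{jk}$ and $\Delta_j$ be the $\nu_j$-averages of

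$$\mathbb E_\theta[B_k\mid x,0],\qquad \mathbb E_\theta[B_k\mid x,1],\qquad \mathbb E_\theta[Y\mid x,1]-\mathbb E_\theta[Y\mid x,0],$$

respectively. Then (3) follows from Condition 3. For $Z=B_k$, the increment at step $j$ is $-M_{jk}u_j$ if $j<k$, $u_k$ if $j=k$, and zero if $j>k$. For $Z=Y$, it is $\Delta_ju_j$. Summing over $j$ gives (2). ∎

If $\theta$ and $\theta'$ both solve (1), then (2) gives $u_k=0$ for all $k$ by induction. Hence $\psi(P)$ is well defined.

**Lemma 2.** *Let $\Delta_k\in[-1,1]$ and $s_k,A_{kl},D_{kl}\in[0,1]$, and define backwards*

$$\lambda_k=s_k\Big(\Delta_k+\sum_{l>k}(A_{kl}-D_{kl})\lambda_l\Big). \tag{4}$$

*(i) Always, $|\lambda_k|\le2^{K-k}$.*

*(ii) If (3) holds with $\mu_0+\mu_1\le1$, then $|\lambda_k|\le K-k+1$.*

*(iii) If (3) holds with $\mu_0,\mu_1$ as in case (a), or with $(\mu_0,\mu_1)=(2,1)$ as in case (b), then $|\lambda_k|\le c_0\rho^{K-k}$, where $c_0$ depends only on the case.*

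*Proof.* Part (i) is the classical bound for triangular systems, and follows from $|\lambda_k|\le1+\sum_{l>k}|\lambda_l|$. Part (ii) follows from $|\lambda_k|\le1+\max_{l>k}|\lambda_l|$. For (iii), we track positive and negative terms separately.

*Case (a).* Let $h=1/(\mu_0+\mu_1-1)$, so that $1+h=(\mu_0+\mu_1)h$. Put

$$a_k=\max_{l\ge k}(\lambda_l)_+,\qquad b_k=\max_{l\ge k}(-\lambda_l)_+,\qquad v_k=(a_k+h,\;b_k+h)^\top,$$

with $a_{K+1}=b_{K+1}=0$. By (3) and (4),

$$\lambda_k\le1+\mu_0a_{k+1}+\mu_1b_{k+1},\qquad-\lambda_k\le1+\mu_1a_{k+1}+\mu_0b_{k+1}.$$

At most one coordinate of $v_k$ differs from that of $v_{k+1}$. Hence $v_k\le Tv_{k+1}$ coordinatewise, where $T$ is the identity or one of

$$T_+=\begin{pmatrix}\mu_0&\mu_1\\0&1\end{pmatrix},\qquad T_-=\begin{pmatrix}1&0\\ \mu_1&\mu_0\end{pmatrix}.$$

These matrices are nonnegative, so $v_k$ is at most a product of $K-k+1$ of them applied to $(h,h)^\top$.

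Let $\kappa=(1-\mu_0)/\mu_1\in[0,1)$. The matrix $\Gamma=\begin{pmatrix}1&-\kappa\\-\kappa&1\end{pmatrix}$ is positive definite, and direct multiplication gives

$$T_+^\top\Gamma=\Gamma T_-,\qquad T_-T_+=\begin{pmatrix}0&1\\ \mu_0&\mu_1\end{pmatrix}^2 .$$

Thus $T_+$ and $T_-$ are adjoint in the inner product defined by $\Gamma$, and $T_-T_+$ has spectral radius $\rho^2$. Both therefore have operator norm $\rho$. The product has norm at most $\rho^{K-k+1}$, and the claim follows by equivalence of norms on $\mathbb R^2$.

*Case (b).* We process $\lambda_K,\lambda_{K-1},\dots$ in turn, keeping a sign $\sigma$ and a state $(a,b,c,d)$. The numbers $a-\frac12$ and $b-\frac12$ are upper bounds on the largest and second largest of the processed $(\sigma\lambda_l)_+$, padded with zeros. The numbers $c-\frac12$ and $d-\frac12$ do the same for $(-\sigma\lambda_l)_+$. Start from $\sigma=1$ and $(1,\frac12,\frac12,\frac12)$.

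The $A_{kl}$ lie in $[0,1]$ and sum to at most 2, and the $D_{kl}$ sum to at most 1. Also, after a number is added to a list, its second largest entry is at most its previous largest. The following updates are therefore valid.

- If $\sigma\lambda_k\ge0$, then $|\lambda_k|+\frac12\le a+b+c$. Keep $\sigma$ and move to $(a+b+c,\,a,\,c,\,d)$.
- If $\sigma\lambda_k<0$, then $|\lambda_k|+\frac12\le a+c+d$. Reverse $\sigma$ and move to $(a+c+d,\,c,\,a,\,b)$.

Every state reached satisfies $a\ge b+c$. Define

$$V=a+\rho^{-2}b+(\rho-1)c+\rho^{-1}d.$$

By $\rho^3=2\rho^2-\rho+1$, the second update changes $V$ to exactly $\rho V$. The first changes it to

$$\rho V-(1-\rho^{-1})(a-b-c+d)\le\rho V.$$

After $\lambda_k$ is processed, $|\lambda_k|\le V$, and $V$ is at most $\rho^{K-k+1}$ times its initial value. ∎

## Appendix B: Proof of Theorem 1

Apply Lemma 1 with $\theta=\theta^*$ and $\theta'=\hat\theta$. Define

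$$r_k=q_k\mathbb P_nB_k-\hat U_k(\hat\theta),\qquad e_k=q_k\{\mathbb P_nB_k-P(B_k=1)\}-\{\hat U_k(\hat\theta)-U_k(\hat\theta)\}.$$

By (1) and (2),

$$u_k+r_k=e_k+\sum_{j<k}M_{jk}u_j.$$

If $r_k>0$, then $\hat\theta_k=\max I$, so $u_k\ge0$. If $r_k<0$, then $\hat\theta_k=\min I$ by continuity, so $u_k\le0$. Thus $u_kr_k\ge0$, and for some $s_k\in[0,1]$,

$$u_k=s_k\Big(e_k+\sum_{j<k}M_{jk}u_j\Big).$$

Define $\lambda_k$ by (4). Multiply the last display by $\Delta_k+\sum_{l>k}M_{kl}\lambda_l$ and sum over $k$. The double sums on the two sides cancel, leaving

$$F(\hat\theta)-\psi=\sum_k\Delta_ku_k=\sum_k\lambda_ke_k. \tag{5}$$

The $\lambda_k$ are random, but Lemma 2 gives a deterministic bound $|\lambda_k|\le\Lambda_{K-k}$. In part (i) of the theorem $\Lambda_t=t+1$, and in part (ii) $\Lambda_t$ is a constant times $\rho^t$.

It remains to bound the $e_k$. The function $\hat U_k-U_k$ is affine in each coordinate on $[0,1]$ and on $[1,2]$. Its largest absolute value over $I^k$ is therefore attained at one of at most $3^k$ points with integer coordinates. At each such point it is a centered mean of independent variables in $[0,C]$. Hoeffding's inequality and a union bound give

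$$\Pr\Big(\sup_\theta|\hat U_k-U_k|^2>t\Big)\le2\cdot3^ke^{-2nt/C^2}.$$

Integrating the smaller of this bound and 1,

$$\mathbb E\sup_\theta|\hat U_k-U_k|^2\le\frac{C^2\{1+\log(2\cdot3^k)\}}{2n}\le\frac{2C^2k}{n}.$$

The same argument gives $\mathbb E\sup_\theta|\mathbb P_n[W_K(\theta)Y]-F(\theta)|^2\le2C^2K/n$. Since $q_k\le2$, we obtain $\|e_k\|_2\le3C\sqrt{k/n}$. Truncation at 1 cannot increase the error, so (5) and Minkowski's inequality give

$$\|\hat\psi-\psi\|_2\le\frac{3C}{\sqrt n}\Big(\sqrt K+\sum_{k=1}^K\sqrt k\,\Lambda_{K-k}\Big).$$

In part (i), the bracket is at most $2K^{5/2}$. In part (ii), it is at most a constant times $\rho^K$, because $\sum_k\sqrt k\,\rho^{-k}<\infty$. Finally, $|\hat\psi-\psi|\le1$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Constants

Define $\gamma_l\in[0,1]$ for $l\ge1$ as follows, with unlisted values equal to zero:

- in case (a), $\gamma_1=\mu_1$ and $\gamma_2=\mu_0$;
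- in case (b), $\gamma_1=\gamma_2=\gamma_4=1$;
- in case (c), $\gamma_l=1$ for all $l$.

In each case $\gamma_1>0$, $\sum_l\gamma_l\rho^{-l}=1$, and the odd terms of this sum total $\omega$. For (b), use $x^4-x^3-x^2-1=(x+1)(x^3-2x^2+x-1)$.

Let $G_0=1$ and $G_t=\sum_{l=1}^t\gamma_lG_{t-l}$. There is $g>0$, depending only on the case, such that

$$g\rho^t\le G_t\le\rho^t. \tag{6}$$

The upper bound follows by induction. For the lower bound in (a) and (b), the numbers $G_t\rho^{-t}$ are positive, and for $t\ge4$ each is a convex combination of the previous four. In (c), $G_t=2^{t-1}$ for $t\ge1$.

For $2\le k\le K$, let $O_k$ and $E_k$ be the sums of $\gamma_l\rho^{-l}$ over odd and even $l\le k-2$, respectively. Put

$$
a=\frac{\omega(1-\rho^{-1})}4,\qquad a_k=a\rho^{k-K},\qquad d_k=\frac{a_k}{2\omega}\big\{(1-\omega)(1+O_k)-(1+\omega)E_k\big\}.
$$

We check that $d_k\ge0$. In (a) and (b), $E_k\le1-\omega$, and $O_k=\omega$ whenever $E_k>0$. In (c), $O_k\ge2E_k$ and $E_k\le1/3$, so the expression in braces is at least $1/3-E_k\ge0$.

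Also $d_k\le a_k/(2\omega)$, because $O_k\le\omega$. Hence $\sum a_k\le\omega/4$ and $\sum d_k\le1/8$. Finally, put

$$\beta=\frac{2-q}8\in\big(0,\tfrac18\big),\qquad\zeta=\frac{q-1}{2\omega}\in\big(0,\tfrac12\big),\qquad\xi=\min\{\zeta,\tfrac12-\zeta\}.$$

### C.2 The laws

The covariate $L_k$ records one of three statuses: *ineligible* ($R_k=p_k=0$), *candidate* ($R_k=1$, $p_k=\frac12$) or *urgent* ($R_k=p_k=1$). The covariate $L_1$ also records one of the types below. Patients are ineligible except where stated, and needs that arise after time $K$ are ignored. For $|\eta|\le1/4$, define $P_\eta$ as follows.

- **Urgent source**, with mass $\beta$. The patient is urgent at time 1, and is urgent at time 2 with probability $\gamma_1(\frac12+\eta)$.
- **Randomized source**, with mass $1/4$. The patient is a candidate at time 1. If treated, the patient is urgent at time 2 with probability $\gamma_1(\frac12-8\beta\eta)$.
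- **Group $k$**, for $2\le k\le K$, with mass $a_k$. The patient is a candidate at time $k$. If treated then, the patient is urgent at $k+l$ with probability $\gamma_l$, independently for each odd $l$. If passed over, the same holds for each even $l$.
- **Filler $k$**, for $2\le k\le K$, with mass $d_k$. The patient is urgent at time $k$ only.

These masses total at most $3/4$. The remaining patients are never eligible.

At the end of follow-up, group $K$ patients who were passed over die. Randomized source patients who were treated at time 1 die with probability $h=(1-\rho^{-1})/(3-q)$, independently of their later status. Everyone else survives.

Each patient is a candidate at most once, so Condition 1 holds with $I=[1,2]$ and $C=2$. In (a) and (b), no patient receives more than two doses. In (a), Condition 3 holds by the choice of $\gamma_1$ and $\gamma_2$.

The observed utilization of the two sources at time 2 is

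$$\gamma_1\big\{\beta(\tfrac12+\eta)+\tfrac18(\tfrac12-8\beta\eta)\big\}=\tfrac{\gamma_1}2\big(\beta+\tfrac18\big),$$

which does not depend on $\eta$. Neither does any other observed utilization, nor the observed risk. This proves (i).

### C.3 Solving the constraints

Under $\theta\in[1,2]^K$, a candidate at time $k$ is treated with probability $\theta_k/2$. The constraint at time 1 is $\beta+\theta_1/8=q(\beta+1/8)$. Its solution is

$$\theta_1^*=1+(q-1)(3-q)\in(1,2).$$

The sources then use $q\frac{\gamma_1}2(\beta+\frac18)-\varepsilon$ at time 2, where $\varepsilon=\gamma_1\beta(\theta_1^*-1)\eta$. Note that $|\varepsilon|\le|\eta|$.

For $k\ge2$, let $z_k=a_k(\theta_k-1)/2$ be the additional mass treated in group $k$ at time $k$. The observed utilization of the groups and fillers at time $k$ is $a_k(1+O_k+E_k)/2+d_k$. By the definition of $d_k$, multiplying this by $q-1$ gives $\zeta a_k(1+O_k-E_k)$. The constraint at time $k\ge2$ is therefore

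$$
z_k-\sum_{l=1}^{k-2}(-1)^l\gamma_lz_{k-l}=\zeta a_k(1+O_k-E_k)+\varepsilon\,\mathbf 1\{k=2\}.
$$

By substitution, its unique solution is

$$z_k=\zeta a_k+(-1)^k\varepsilon G_{k-2}. \tag{7}$$

Take $\eta=\pm\eta_0$, where

$$\eta_0=\min\Big\{\frac1{4\sqrt n},\ \xi a\rho^{2-K}\Big\}.$$

By (6), $|\varepsilon|G_{k-2}\le\xi a_k$. Hence $0\le z_k\le a_k/2$, that is, $\theta_k^*\in[1,2]$. Thus Condition 2 holds for both laws.

A regime that satisfies positivity must treat every urgent patient and no ineligible patient. At each time there is exactly one candidate history, and it has positive probability under every such regime. By induction on $k$, the constraints determine its treatment probability. This proves (iv).

### C.4 Effects and distance

The policy effect is $h(\theta_1^*-1)/8-z_K$. Our choice of $h$ gives $h(\theta_1^*-1)/8=\zeta a$. By (7), the effect equals $(-1)^{K+1}\varepsilon G_{K-2}$, which is odd in $\eta$. By (6), its absolute value satisfies

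$$\delta\ge\gamma_1\beta(\theta_1^*-1)\,g\,\min\Big\{\frac{\rho^{K-2}}{4\sqrt n},\ \xi a\Big\}.$$

This proves (iii).

The two laws differ in two Bernoulli distributions, each reached with probability at most $1/8$. In each, the two parameters $s,s'$ satisfy $|s-s'|\le2\gamma_1\eta_0$ and $s'(1-s')\ge\gamma_1/8$. Their Kullback–Leibler divergence is thus at most

$$\frac{(s-s')^2}{s'(1-s')}\le32\eta_0^2.$$

The divergence between the two samples is at most $8n\eta_0^2\le1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives (ii). ∎

## Appendix D: Proof of Theorem 3

### D.1 The laws

Let $\varepsilon=6(1.3)^{-J}$, which is less than 1 because $J\ge7$. There are $K$ equally likely types, recorded in $L_1$, and $L_k$ records eligibility. Every eligible patient is treated with probability $0.9$. Patients are ineligible except as follows.

- A patient of type $k\ge2$ is eligible at time $k$. If passed over then, the patient is eligible at both $k+1$ and $k+2$, up to time $K$.
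- A patient of type 1 is eligible at time 1, and may be eligible at time 2. Under $P_0$, this happens with probability $\varepsilon/10$, regardless of treatment. Under $P_1$, it happens with probability $\varepsilon$ if the patient was passed over, and never otherwise.

A patient of type $k\in\{2,\dots,K-2\}$ dies at the end of follow-up unless treated at $k$, or at both $k+1$ and $k+2$. All other patients survive.

Each patient is randomized at most three times and receives at most two doses. Hence Condition 1 holds with $I=[0,1]$ and $C=10^3$. In each type, the probability of two doses is at most $0.1\times0.9^2=0.081$.

In units of $1/K$, the observed eligible mass at time $k\ge2$ is the same under both laws:

$$N_2=1+\varepsilon/10,\qquad N_3=1.1,\qquad N_k=1.2\quad(k\ge4).$$

The laws differ only in the eligibility of type 1 at time 2, and that type survives. This proves (i) and (ii).

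For one patient, the total variation distance is

$$K^{-1}\big\{0.9\,(\varepsilon/10)+0.1\,(0.9\,\varepsilon)\big\}=0.18\,\varepsilon/K.$$

Subadditivity over the $n$ patients gives (iii).

### D.2 Solving the constraints

The policy sets $\theta^*_1=0$. For $k\ge2$, let $N_k+S_k$ be the eligible mass under the policy, and let $0.1+y_k$ be the probability that an eligible patient is passed over. The constraint gives

$$\theta_k^*=\frac{N_k}{N_k+S_k},\qquad y_k=\frac{0.9\,S_k}{N_k+S_k}.$$

Here $S_2=0$ under $P_0$ and $S_2=0.9\varepsilon$ under $P_1$. Further, $S_3=y_2$, and $S_k=y_{k-1}+y_{k-2}$ for $k\ge4$. All these quantities are nonnegative, so $\theta^*\in[0,1]^K$ and Condition 2 holds. Under $P_0$, every $y_k$ is zero, and so is the policy effect.

Under $P_1$, every $y_k$ is positive. Let

$$w_k=\frac1{y_k}=\frac{10}9\Big(1+\frac{N_k}{S_k}\Big).$$

Since $N_2,N_3\le1.1$, we have $w_2\le1.2+1.4/\varepsilon$ and $w_3\le2.6+1.8/\varepsilon$. For $k\ge4$, the inequality $1/(x+y)\le(1/x+1/y)/4$ gives

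$$w_k\le\frac{10}9+\frac{w_{k-1}+w_{k-2}}3 .$$

Because $1.3+1.3^2<3$, induction from $k=2,3$ yields

$$w_k\le\frac{10}3+\frac4\varepsilon\,(1.3)^{-k}\qquad(k\ge2).$$

Hence $w_k\le4$, that is, $y_k\ge1/4$, for all $k\ge J$.

### D.3 The effect

For $2\le k\le K-2$, the risk in type $k$ under the policy is

$$(0.1+y_k)\{1-(0.9-y_{k+1})(0.9-y_{k+2})\}.$$

This expression is nondecreasing in each of $y_k,y_{k+1},y_{k+2}\in[0,0.9]$. It equals the observed risk $0.019$ when all three are zero, and it exceeds $0.202$ when all three are at least $1/4$. Thus the risk falls in no type, and it rises by more than $0.18$ in each of the $K-J-1$ types $J,\dots,K-2$. This proves (iv). ∎
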